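# SET COVERING CUTS FROM CONDITIONAL BOUNDS: A PROOF WITHOUT DISJUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balas showed that a conditional bound for a set covering problem yields new covering inequalities, satisfied by every cover cheaper than a given value. His proof passes through an enlarged linear program, its dual, and two disjunctions. We prove the theorem directly: the multipliers of the conditional inequalities are moved to rows of the original problem, and these rows are summed. The same device describes the family of cuts. For positive costs and a positive upper bound, a covering inequality that excludes some cover is implied by a single cut of Balas if and only if the linear programming value reaches the upper bound once the columns of the inequality are deleted.

## Contents

1. Introduction
2. Row Prices
3. Cutting Planes From Row Prices
4. Some Properties of the Cuts

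References

## 1. Introduction

Our subject is the set covering problem

$$(SC)\qquad \min\{cx \mid Ax\ge e,\ x\in\{0,1\}^n\}.$$

Here $A=(a_{ij})$ is a 0-1 matrix with row set $M=\{1,\dots,m\}$ and column set $N=\{1,\dots,n\}$, the costs $c_j$ are positive, and $e$ is a vector of ones of the appropriate length. Write $a_j$ for column $j$, and $N_i=\{j\in N\mid a_{ij}=1\}$. A feasible $x$ is a *cover*, with *support* $S(x)=\{j\mid x_j=1\}$. A cover with inclusionwise minimal support is *prime*.

Bellmore and Ratliff [4] solved (SC) by repeatedly adding covering inequalities that retain all improving covers. Each of their cuts consists of the columns with negative reduced cost in an involutory basis. Balas [1] obtained a larger family of cuts from conditional bounds (see [2] for the later published account, and [3] for a computational study). The validity of this family, [1, Theorem 3.1], is the main theorem of [1] and the basis of its algorithms.

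The proof in [1] has two stages. First, conditional inequalities are appended to the problem, the enlarged program is bounded through its dual, and integrality is used to obtain a disjunction. Second, each term of that disjunction is combined with a row of $A$, and the resulting second disjunction is relaxed to the cut. To our knowledge the later accounts take the same route. Our comparisons refer to the text of [1].

We show that these intermediate objects can all be dropped. Outside the columns of the cut, each conditional inequality is implied by a row that $A$ already has, so its multiplier can be given to that row. This leaves one vector of row prices and one summation, with no enlarged problem and no disjunction.

The summation itself is old. It is weak duality, or a surrogate constraint [6], and the same aggregation of rows and objective is the "dual proof" of conflict analysis ([8], [5, Section 2.2]). Forming a cut from negative reduced costs is the idea of [4]. Our contribution is the transfer of multipliers, which shows that this elementary argument yields *all* of Balas's cuts.

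Section 2 records the summation for arbitrary linear constraints. Section 3 gives the proof of the main theorem, which can be read on its own, and recovers the comparison with the Bellmore-Ratliff cuts. Section 4 draws two further consequences, neither of which is needed for the main theorem.

## 2. Row Prices

In this section only, $A$, $b$ and $c$ are arbitrary real data. Throughout, $z_U$ is a given number, in practice the cost of the best known solution.

Regard a nonnegative $m$-vector $y$ as a list of prices for the rows. We do not require $yA\le c$. Instead, we collect the columns where this fails:

$$F(y)=\{j\in N\mid ya_j>c_j\}.$$

**Theorem 2.1.** Let $y\ge0$ and $yb\ge z_U$. If $x\ge0$ satisfies $Ax\ge b$ and vanishes on $F(y)$, then $cx\ge z_U$.

**Proof.** Since $c_j\ge ya_j$ whenever $x_j>0$, we have $cx\ge yAx\ge yb\ge z_U$. Q.E.D.

**Remark 2.1.** Balas's disjunction [1, Theorem 2.1] will not be used, but we include it because it also serves for branching. Let $C$ be a 0-1 matrix with row supports $Q_1,\dots,Q_p$, and let $u,v\ge0$ satisfy $uA+vC\le c$ and $ub+ve\ge z_U$. The assertion is that every integer $x\ge0$ with $Ax\ge b$ and $cx<z_U$ vanishes on some $Q_i$. Otherwise $Cx\ge e$, and so

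$$cx\ge uAx+vCx\ge ub+ve\ge z_U.$$

This is Balas's own argument, with weak duality written out.

## 3. Cutting Planes From Row Prices

We return to (SC), so that $b=e$. The following is the main theorem of [1], with its hypotheses stated explicitly.

**Theorem 3.1 (Balas).** Let $C=(c_{ij})$ be a $p\times n$ 0-1 matrix with row supports $Q_1,\dots,Q_p$, and let $u\ge0$, $v\ge0$ satisfy

$$uA+vC\le c,\qquad ue+ve\ge z_U. \tag{1}$$

Choose any rows $h(1),\dots,h(p)\in M$, not necessarily distinct, and put

$$W=\bigcup_{i=1}^p\,[N_{h(i)}\setminus Q_i].$$

Then every cover $x$ with $cx<z_U$ satisfies

$$\sum_{j\in W}x_j\ge1. \tag{2}$$

**Proof.** Form $y\ge 0$ from $u$ by adding $v_i$ to component $h(i)$, for $i=1,\dots,p$. If $j\notin W$, then $a_{h(i),j}\le c_{ij}$ for all $i$, so

$$ya_j=ua_j+\sum_i v_i\,a_{h(i),j}\le ua_j+\sum_i v_i\,c_{ij}\le c_j .$$

Hence a cover $x$ that vanishes on $W$ has $cx\ge yAx\ge ye=ue+ve\ge z_U$. Q.E.D.

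In words, the row prices total at least $z_U$, and each column outside $W$ costs at least the total price of the rows it covers. A cover cheaper than $z_U$ therefore needs a column of $W$. In the notation of Section 2, the proof shows that $F(y)\subseteq W$.

Balas takes $z_U$ to be an upper bound on the optimum, and also assumes

$$uA\le c,\qquad v\ne0,\qquad 1\le p\le n,\qquad N_{h(i)}\cap Q_i\ne\emptyset\quad(i=1,\dots,p). \tag{3}$$

The proof needed none of this. However, so that the results below concern exactly his family, we call $W$ a *Balas set* for $z_U$ only if it arises from data satisfying both (1) and (3).

**Remark 3.1.** Let $\bar x$ be a cover. Suppose that, for each $i$, row $h(i)$ is covered by only one column of $S(\bar x)$, and that this column lies in $Q_i$. Then no set $N_{h(i)}\setminus Q_i$ meets $S(\bar x)$, so (2) cuts off $\bar x$. Together with Theorem 3.1, this observation of Balas gives [1, Theorem 4.3].

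One can also go back from prices to conditional bounds. The construction is the one that [1, Theorem 3.2] applies to involutory bases.

**Theorem 3.2.** Let $y\ge0$ have at most $n$ positive components, and let $ye\ge z_U>0$. If some cover vanishes on $F(y)$, then $F(y)$ is a Balas set for $z_U$.

**Proof.** Let $h(1),\dots,h(p)$ be the rows with positive price, so that $1\le p\le n$. Put

$$u=0,\qquad v_i=y_{h(i)},\qquad Q_i=N_{h(i)}\setminus F(y).$$

Component $j$ of $vC$ is $0$ if $j\in F(y)$, and is $ya_j\le c_j$ otherwise. Since also $ve=ye$, (1) holds. Each $Q_i$ is a nonempty subset of $N_{h(i)}$, because some cover vanishes on $F(y)$. Thus (3) holds. Finally, each $j\in F(y)$ has $ya_j>c_j>0$, and so lies in some $N_{h(i)}$. Therefore

$$W=F(y)\cap\bigcup_i N_{h(i)}=F(y).\qquad\text{Q.E.D.}$$

The Bellmore-Ratliff cuts, as presented in [1], can be described without reference to bases. Let $\bar x$ be a prime cover. For $j\in S(\bar x)$, let $T_j$ be the set of rows covered by $j$ and by no other column of $S(\bar x)$. These sets are disjoint, and they are nonempty because $\bar x$ is prime. Give the price $c_j$ to one row of each $T_j$, and the price $0$ to all other rows. We call the resulting $y$, denoted $c_B$ in [1], a *Bellmore-Ratliff vector* of $\bar x$. Its cut is $\sum_{j\in F(y)}x_j\ge1$.

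**Corollary 3.2.1 (Balas).** If $y$ is a Bellmore-Ratliff vector of a prime cover $\bar x$, then $F(y)$ is a Balas set for $z_U=c\bar x$.

**Proof.** The vector $y$ has $|S(\bar x)|\le n$ positive components, and $ye=c\bar x>0$. Also $ya_j=c_j$ for $j\in S(\bar x)$, so $\bar x$ vanishes on $F(y)$. Apply Theorem 3.2. Q.E.D.

That Balas's family is strictly larger is shown in [1] on an $11\times20$ problem. Two rows are enough.

**Example 1.** In Tableau 1, each of $K_1$ and $K_2$ is a set of $k\ge1$ identical columns.

| | 1 | 2 | $K_1$ | $K_2$ |
|---|---|---|---|---|
| $c_j$ | 4 | 3 | 3 | 3 |
| row 1 | 1 | 1 | 1 | 0 |
| row 2 | 1 | 1 | 0 | 1 |

*Tableau 1.*

Take $S(\bar x)=\{1\}$ and $z_U=4$. The Bellmore-Ratliff vectors $(4,0)$ and $(0,4)$ give the sets $\{2\}\cup K_1$ and $\{2\}\cup K_2$, each of size $k+1$. Their average $y=(2,2)$ gives $F(y)=\{2\}$, which is a Balas set by Theorem 3.2. Its cut is $x_2\ge1$.

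No other prime cover yields this cut by the Bellmore-Ratliff rule. The support $\{2\}$ gives $y=(3,0)$ or $(0,3)$, with $F(y)=\emptyset$. A support with one column from each of $K_1$ and $K_2$ gives $y=(3,3)$, with $F(y)=\{1,2\}$.

## 4. Some Properties of the Cuts

An inequality $\sum_{j\in V}x_j\ge1$ is of use only if some cover vanishes on $V$. It is implied by (2) alone exactly when $W\subseteq V$. One linear program decides whether such a Balas set $W$ exists.

**Theorem 4.1.** Let $z_U>0$, and suppose some cover vanishes on $V\subseteq N$. Then $V$ contains a Balas set for $z_U$ if and only if

$$\min\{cx\mid Ax\ge e,\ x\ge0,\ x_j=0\text{ for }j\in V\}\ \ge\ z_U. \tag{4}$$

**Proof.** If $V$ contains a Balas set $W$, the proof of Theorem 3.1 gives $y\ge0$ with $ye\ge z_U$ and $F(y)\subseteq W\subseteq V$. Theorem 2.1 then gives (4).

Conversely, assume (4). The program in (4) is feasible and bounded. By linear programming duality [7], its value equals

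$$\max\{ye\mid y\ge0,\ ya_j\le c_j\text{ for }j\in N\setminus V\},$$

and this maximum is attained at a basic solution $y$. Such a $y$ has at most $|N\setminus V|\le n$ positive components. Moreover, $ye\ge z_U$ and $F(y)\subseteq V$. By Theorem 3.2, $F(y)$ is a Balas set. Q.E.D.

The averaging in Example 1 is an instance of a general fact.

**Theorem 4.2.** Let $\bar x$ be a prime cover with $c\bar x=z_U$, and let $W$ be a Balas set for $z_U$ on which $\bar x$ vanishes. Then $W\supseteq F(y)$ for some convex combination $y$ of the Bellmore-Ratliff vectors of $\bar x$.

**Proof.** Take $y$ from the proof of Theorem 3.1. Then $F(y)\subseteq W$, and

$$z_U=c\bar x\ge yA\bar x\ge ye\ge z_U,$$

so equality holds throughout. From $yA\bar x=ye$, the price of every row covered more than once by $\bar x$ is zero. From $c\bar x=yA\bar x$, and $ya_j\le c_j$ on $S(\bar x)$, we get $ya_j=c_j$ on $S(\bar x)$. Thus $y\ge0$ vanishes outside the disjoint sets $T_j$, and

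$$\sum_{i\in T_j}y_i=c_j,\qquad j\in S(\bar x).$$

These conditions define a product of simplices, whose vertices are the Bellmore-Ratliff vectors of $\bar x$. Q.E.D.
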